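# Matrices on Which the CGS Method Breaks Down for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study breakdown of the CGS method in the form used by truncated Newton-like algorithms, where the right-hand side also serves as the shadow vector. Working in exact arithmetic, we determine all real nonsingular (preconditioned) matrices for which the CGS recurrences break down on a set of right-hand sides of positive measure. All these matrices are normal. They are the skew-symmetric matrices, certain shifted multiples of orthogonal matrices, and a family defined by the derivative of the minimal polynomial. Unless the matrix is skew-symmetric, only a null set of right-hand sides causes a breakdown before step $d/2$, where $d$ is the degree of the minimal polynomial. This bound is attained. The proofs use complex invariant subspaces and the geometry of the hyperbolic plane. We also show that a matrix with two distinct real eigenvalues avoids breakdown for every right-hand side if and only if it is symmetric and definite.

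**Keywords**

Nonsymmetric linear systems, CGS method, Lanczos breakdown, shadow vector, Hankel determinants, normal matrices, truncated Newton methods

**AMS classification.** 65F10, 65H10

## 1 Introduction

Let $A$ and $C$ be matrices of order $n$, let $f\in\mathcal R^n$, and consider the linear system

$$As+f=0 \tag{1.1}$$

with the preconditioner $C$. Denote

$$B=AC^{-1}.$$

Let $m(z)$ be the monic minimal polynomial of $B$ and $d$ its degree. The *grade* $\nu(f)\le d$ of a vector $f$ is the least degree of a nonzero polynomial $P$ with $P(B)f=0$. We make two assumptions.

**A1:** *The matrices $A$ and $C$ are real and nonsingular, and the arithmetic is exact.*

**A2:** *The CGS method [8] starts from $s=0$ and uses $f$ as its shadow vector.*

Lukšan and Vlček [6] compute the direction vectors of their Newton-like methods in this way, adding the residual smoothing of [9]. They point out that two denominators of the method can vanish. They describe this event as rare and report that it occurred in none of their experiments. We ask for which matrices this description is correct: when do the right-hand sides that cause a breakdown form a null set?

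The connection of breakdown with Hankel determinants is classical, see [4], and look-ahead remedies are given in [7] and [3]. The closest earlier work is that of Joubert [5] on the likelihood of breakdown in Lanczos methods. It shows that, for a fixed matrix and step, the unfavourable starting vectors form either a null set or almost the whole space. The second alternative can be avoided by complex or independently chosen starting vectors. It does occur under A2, for example for a normal matrix with the eigenvalues $1\pm\mathrm i$, $3\pm\mathrm i$. We know of no description of the matrices for which it occurs, and we give a complete one here.

Section 2 reduces the question to the identical vanishing of a determinant and shows that such vanishing forces $B$ to be normal. Neither diagonalizability nor simplicity of the eigenvalues is assumed. Section 3 identifies the normal matrices concerned and the step in which they fail. Section 4 gives examples and treats the opposite extreme, in which no right-hand side causes a breakdown, for matrices with two distinct real eigenvalues.

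## 2 Breakdown and Hankel determinants

Only the following part of the method matters for breakdown.

**Algorithm 1.** *CGS recurrences with the shadow vector $f$.*

Set $r_1=p_1=u_1=f$.

**for** $j=1,2,3,\ldots$ **do**

> If $r_j=0$, then stop. Otherwise set
>
> $v_j=Bp_j,\quad \alpha_j=f^Tr_j/f^Tv_j,\quad q_j=u_j-\alpha_jv_j,$
>
> $r_{j+1}=r_j-\alpha_jB(u_j+q_j),\quad \beta_j=f^Tr_{j+1}/f^Tr_j,$
>
> $u_{j+1}=r_{j+1}+\beta_jq_j,\quad p_{j+1}=u_{j+1}+\beta_j(q_j+\beta_jp_j).$

**end do**

The vector $r_j$ is the unsmoothed residual of [6, Algorithm 2], where its update is misprinted with a plus sign. Smoothing does not feed back into these recurrences. Together with a positive tolerance, it can only end the run sooner.

**Definition 1** *Algorithm 1 breaks down in step $j$ if the preceding steps have been completed, $r_j\ne0$, and either $f^Tr_j=0$ (Lanczos breakdown) or $f^Tv_j=0$ (pivot breakdown). The matrix $B$ is exceptional if the vectors $f$ for which some step breaks down form a set of positive Lebesgue measure.*

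For a polynomial $P$, an integer $k\ge1$ and $e\in\{0,1\}$, define

$$L_f(P)=f^TP(B)f,\qquad D_k^e(f)=\det\big[L_f(z^{e+a+b})\big]_{a,b=0}^{k-1}. \tag{2.1}$$

Each $D_k^e$ is a polynomial in the entries of $f$. The first lemma is standard.

**Lemma 1** *(a) If the steps preceding step $j$ have been completed, then $f^Tr_j=0$ if and only if $D_j^0(f)=0$, and $f^Tv_j=0$ if and only if $D_j^1(f)=0$.*

*(b) If $D_j^0(f)D_j^1(f)\ne0$ for all $j\le\nu(f)$, then Algorithm 1 reaches a zero residual in at most $\nu(f)$ steps.*

*(c) If $B$ is diagonalizable, then every computed vector $r_j$ with $j\le\nu(f)$ is nonzero.*

**Proof** By [8], $r_j=\varphi_j(B)^2f$ and $p_j=\psi_j(B)^2f$, where $\varphi_1=\psi_1=1$ and

$$\varphi_{j+1}=\varphi_j-\alpha_jz\psi_j,\qquad \psi_{j+1}=\varphi_{j+1}+\beta_j\psi_j .$$

Moreover, $L_f(\varphi_j\varphi_l)=L_f(z\psi_j\psi_l)=0$ for $j\ne l$. Completed steps have $\alpha_j\ne0$, so $\varphi_j$ and $\psi_j$ have degree exactly $j-1$. In these two bases the matrices in (2.1) become diagonal, with the entries $L_f(\varphi_l^2)=f^Tr_l$ and $L_f(z\psi_l^2)=f^Tv_l$, respectively. This proves (a).

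In (b) there is no breakdown in the first $\nu=\nu(f)$ steps. Suppose that the algorithm has not stopped earlier. Both $\varphi_{\nu+1}$ and the minimal polynomial of $f$ have degree $\nu$ and are $L_f$-orthogonal to all polynomials of lower degree. Since $D^0_\nu(f)\neq0$, they are proportional, and $r_{\nu+1}=0$.

In (c), $\varphi_j(B)^2f=0$ would imply $\varphi_j(B)f=0$, so that $\nu(f)\le j-1$. □

We therefore have to decide when $D_k^e$ is the zero polynomial. If it vanishes on $\mathcal R^n$, then it vanishes on $\mathcal C^n$, with (2.1) still formed by transposition and without conjugation. This allows us to test it on complex invariant subspaces, which exist in every dimension.

**Lemma 2** *Let $g\in\mathcal C^n$ have grade $k$ and let $U=\mathrm{span}\{g,Bg,\ldots,B^{k-1}g\}$. Suppose that for every eigenvector $x\in U$ of $B$ there is $y\in U$ with $y^Tx\ne0$. Then neither $D_k^0$ nor $D_k^1$ is the zero polynomial.*

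**Proof** Let $\pi$ be the minimal polynomial of $g$. For each root $\lambda$ of $\pi$, put $\pi_\lambda=\pi/(z-\lambda)$. The vector $x_\lambda=\pi_\lambda(B)g$ is an eigenvector in $U$. Every $f\in U$ has the form $f=P(B)g$ with a unique $P$ of degree less than $k$, and

$$L_f(z^e\pi_\lambda)=\lambda^e\,P(\lambda)\,f^Tx_\lambda .$$

Here $\lambda\ne0$, and both $P(\lambda)$ and $f^Tx_\lambda$ are nonzero linear forms in $f\in U$. We can therefore choose $f\in U$ so that $L_f(z^e\pi_\lambda)\ne0$ for all roots $\lambda$.

The matrix in (2.1) represents the bilinear form $(P_1,P_2)\mapsto L_f(z^eP_1P_2)$ on the algebra $\mathcal C[z]/(\pi)$. The kernel of this form is an ideal. Every nonzero ideal is generated by a proper divisor of $\pi$ and hence contains some $\pi_\lambda$. By the choice of $f$, no $\pi_\lambda$ lies in the kernel. Thus the kernel is zero and $D_k^e(f)\ne0$. □

**Theorem 1** *Let A1 hold, let $1\le k\le d$ and $e\in\{0,1\}$, and suppose that $D_k^e$ is the zero polynomial. Then $k$ is odd and $B$ is a normal matrix without real eigenvalues.*

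**Proof** If $k=1$, then $e=1$ and $f^TBf=0$ for all $f$. So $B$ is skew-symmetric and nonsingular, and the assertion holds. Assume that $k\ge2$.

(a) Choose a real vector $g$ of grade $d$. For a monic complex divisor $\pi$ of $m$, the vector $(m/\pi)(B)g$ has the minimal polynomial $\pi$. The eigenvectors in the invariant subspace that it generates are the multiples of

$$x_\lambda=\big(m/(z-\lambda)\big)(B)\,g,\qquad \pi(\lambda)=0.$$

Since $m$ and $g$ are real, $x_{\bar\lambda}=\overline{x_\lambda}$, and so $x_{\bar\lambda}^Tx_\lambda>0$. By Lemma 2, $m$ cannot have a divisor of degree $k$ whose set of roots, regardless of multiplicities, is closed under conjugation.

If $k$ is even, or if $m$ has a real root, then a suitable product of real linear and quadratic factors of $m$ is such a divisor. Hence $k$ is odd and $B$ has no real eigenvalue. We can write $d=2N$ and $k=2h+1$, where $1\le h\le N-1$.

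(b) Suppose that $m$ has a multiple root $\lambda$. Multiply $(z-\lambda)^2(z-\bar\lambda)$ by $h-1$ of the $N-2$ real quadratic factors of $m/\big((z-\lambda)^2(z-\bar\lambda)^2\big)$. The result is a divisor of the kind excluded in (a). Hence $B$ is diagonalizable, with $N$ distinct conjugate pairs of eigenvalues.

(c) Let $x$ and $y$ be eigenvectors for eigenvalues $\lambda$ and $\mu\ne\bar\lambda$. We show that $x^Ty=0$. Note that eigenvectors for $k$ distinct eigenvalues span a subspace of the form required in Lemma 2, generated by their sum.

First let $\mu\ne\lambda$. Take $U$ spanned by $x,y,\bar y$ and by $h-1$ conjugate pairs of eigenvectors belonging to distinct further pairs of eigenvalues. Every eigenvector in $U$, except the multiples of $x$, has its conjugate in $U$. If $x^Ty\ne0$, then Lemma 2 applies and gives a contradiction.

Now let $\mu=\lambda$. Take $U$ spanned by $x$ and by $h$ conjugate pairs of eigenvectors belonging to distinct further pairs of eigenvalues. The same reasoning gives $x^Tx=0$. This holds on the whole eigenspace, so $x^Ty=0$ by polarization.

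Replacing $x$ by $\bar x$, we see that eigenvectors for distinct eigenvalues are orthogonal in the Hermitian inner product. Thus $B$ is normal. □

We claim no novelty for the conclusion of part (a), which belongs to the circle of ideas of [5]. The real difficulty lies in the odd steps for matrices that have no real invariant subspace of odd dimension.

## 3 Classification of exceptional matrices

For an odd integer $k$ and $e\in\{0,1\}$, we consider the following conditions.

**E1:** *$e=1$ and $B$ is skew-symmetric.*

**E2:** *$B=cI+\rho W$, where $c$ is real, $\rho>0$ and $W$ is orthogonal, and $B^eW^{k-1}$ is skew-symmetric.*

**E3:** *$B$ is normal, $k=d-1$, and $B^em'(B)^2$ is skew-symmetric.*

Let $\lambda_1,\ldots,\lambda_N$ be distinct points of the open upper half-plane, and put $Q_l(z)=(z-\lambda_l)(z-\bar\lambda_l)$. If the points lie on a vertical line, then all numbers $Q_l(\lambda_j)$ are real. If they lie on a circle with real centre, $\lambda_j=c+\rho\exp(\mathrm i\theta_j)$ with $0<\theta_j<\pi$, then

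$$Q_l(\lambda_j)=2\rho^2(\cos\theta_j-\cos\theta_l)\exp(\mathrm i\theta_j). \tag{3.1}$$

In both cases the quotients $Q_l(\lambda_j)/Q_t(\lambda_j)$ are real. The next lemma is a strong converse.

**Lemma 3** *Let $N\ge3$ and let $\big(Q_l(\lambda_j)/Q_t(\lambda_j)\big)^2$ be real for all distinct $j,l,t$. Then the points $\lambda_1,\ldots,\lambda_N$ lie on one vertical line or on one circle with real centre.*

**Proof** Regard the upper half-plane as the hyperbolic plane [1]. Its geodesics are the vertical half-lines and the semicircles with real centres. The conformal map $T(z)=(z-\lambda_j)/(z-\bar\lambda_j)$ takes it onto the unit disc and takes the geodesics through $\lambda_j$ to diameters. We have

$$T(\lambda_l)=\frac{Q_l(\lambda_j)}{|\lambda_l-\bar\lambda_j|^2}.$$

Hence the argument of $Q_l(\lambda_j)/Q_t(\lambda_j)$ is, up to sign, the angle at $\lambda_j$ of the hyperbolic triangle $\lambda_j\lambda_l\lambda_t$. By assumption, each of the three angles is a multiple of $\pi/2$.

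A nondegenerate triangle would thus have three right angles, whereas the sum of its angles is less than $\pi$. So any three of the points lie on a geodesic. Since two points determine a geodesic, all of them lie on the same one. □

**Theorem 2** *Let A1 hold, let $1\le k\le d$ and $e\in\{0,1\}$. Then $D_k^e$ is the zero polynomial if and only if $k$ is odd and at least one of E1–E3 holds.*

**Proof** (a) Let $k=2h+1$ and let $B$ be normal without real eigenvalues. Let $\lambda_1,\ldots,\lambda_N$ be its distinct eigenvalues in the upper half-plane, so that $d=2N$. For a real polynomial $P$,

$$L_f(P)=\sum_{j=1}^Nw_j\big(P(\lambda_j)+P(\bar\lambda_j)\big),$$

where $w_j$ is the squared norm of the projection of $f$ onto the eigenspace of $\lambda_j$. The numbers $w_j\ge0$ can be prescribed arbitrarily. In particular, $P(B)$ is skew-symmetric if and only if $\mathrm{Re}\,P(\lambda_j)=0$ for all $j$.

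Assign the weight $w(\zeta)=w_j$ to both $\zeta=\lambda_j$ and $\zeta=\bar\lambda_j$. The Cauchy–Binet formula gives

$$D_k^e(f)=\sum_{|Y|=k}\Delta_Y^2\prod_{\zeta\in Y}\zeta^ew(\zeta), \tag{3.2}$$

where $Y$ runs over subsets of the spectrum and $\Delta_Y$ is the Vandermonde determinant of $Y$.

Let $S\subset\{1,\ldots,N\}$ have $h$ elements, let $j\notin S$, and put $Q_S=\prod_{l\in S}Q_l$. The monomial $w_j\prod_{l\in S}w_l^2$ arises in (3.2) from exactly two sets $Y$. They consist of the $h$ pairs indexed by $S$ and one of $\lambda_j,\bar\lambda_j$. The coefficient of this monomial is therefore a nonzero multiple of $\mathrm{Re}\,[\lambda_j^eQ_S(\lambda_j)^2]$. Thus $D_k^e\equiv0$ implies

$$\mathrm{Re}\,\big[\lambda_j^e\,Q_S(\lambda_j)^2\big]=0\qquad\text{whenever }|S|=h,\ j\notin S. \tag{3.3}$$

If $h=N-1$, then (3.2) contains no other monomials, so (3.3) is also sufficient. In that case $m'(\lambda_j)=(\lambda_j-\bar\lambda_j)Q_S(\lambda_j)$, and (3.3) says precisely that $B^em'(B)^2$ is skew-symmetric.

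(b) *Necessity.* Let $D_k^e\equiv0$. If $k=1$, then E1 holds. Otherwise Theorem 1 places us in the situation of (a), with $1\le h\le N-1$. If $h=N-1$, then E3 holds.

Let $h\le N-2$ and let $j,l,t$ be distinct indices. Choose a set $S'$ of $h-1$ further indices, and apply (3.3) to $S'\cup\{l\}$ and to $S'\cup\{t\}$. The two numbers in brackets are nonzero and purely imaginary. Their quotient $\big(Q_l(\lambda_j)/Q_t(\lambda_j)\big)^2$ is therefore real, and Lemma 3 applies.

If the eigenvalues lie on a vertical line, then (3.3) becomes $\mathrm{Re}\,\lambda_j^e=0$, which is E1. If they lie on a circle, then $W=(B-cI)/\rho$ is orthogonal. By (3.1), condition (3.3) becomes

$$\mathrm{Re}\,\big[\lambda_j^e\exp(2h\mathrm i\theta_j)\big]=0,\qquad 1\le j\le N, \tag{3.4}$$

which is E2.

(c) *Sufficiency.* Let $k=2h+1$. Under E1, the entry $(a,b)$ in (2.1) vanishes when $a+b$ is even. The $h+1$ rows with even indices then have nonzero entries in only $h$ columns, so the determinant is zero.

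Under E2, put $M=B^eW^{2h}$. Replace the monomials in (2.1) by the basis $((z-c)/\rho)^a$, $0\le a\le2h$, and reverse the order of the columns. The resulting matrix has the entries

$$f^TB^eW^{a+2h-b}f=f^TMW^{a-b}f .$$

Since $M$ is skew-symmetric and commutes with $W$, transposition gives

$$f^TMW^{b-a}f=-f^TMW^{a-b}f.$$

The matrix is skew-symmetric and of odd order, hence singular.

Under E3, the roots of $m$ are simple, so $B^em'(B)^2$ is nonsingular as well as skew-symmetric. Therefore $B$ has no real eigenvalue, and (a) applies with $h=N-1$. □

We can now answer the question posed in the introduction.

**Theorem 3** *Let A1 and A2 hold. The matrix $B$ is exceptional if and only if one of E1–E3 holds for some odd $k\le d$ and some $e\in\{0,1\}$. More precisely:*

*(a) If there is no such $k$, then Algorithm 1 reaches a zero residual in at most $d$ steps for all $f$ outside a proper algebraic subset of $\mathcal R^n$.*

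*(b) Otherwise, let $k$ be the least such integer. Algorithm 1 breaks down in step $k$ for almost every $f$. It breaks down in step $k$ or earlier for every $f$ with $\nu(f)\ge k$.*

*(c) In case (b), either $B$ is skew-symmetric or $k\ge d/2$.*

**Proof** (a) By Theorem 2, the product of all $D_j^e$ with $j\le d$ is a nonzero polynomial. Lemma 1(b) applies outside its zero set.

(b) The matrix $B$ is normal. If $\nu(f)\ge k$, then the algorithm cannot stop with $r_j=0$ for $j\le k$, by Lemma 1(c). If it reaches step $k$, it breaks down there by Theorem 2 and Lemma 1(a). Almost every $f$ has grade $d$ and satisfies $D_j^0(f)D_j^1(f)\ne0$ for all $j<k$. For such $f$, step $k$ is reached.

(c) Under E3 we have $k=d-1\ge d/2$. Under E2, condition (3.4) reads

$$\cos((k-1)\theta_j)=0\quad(e=0),\qquad c\cos((k-1)\theta_j)+\rho\cos(k\theta_j)=0\quad(e=1).$$

The left-hand side is a nonzero polynomial of degree at most $k$ in $\cos\theta_j$. The $N$ numbers $\cos\theta_j$ are distinct, so $d=2N\le2k$. □

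## 4 Examples and consequences

Let $W_n$ be the orthogonal matrix that maps each coordinate vector to the next one and maps the last to the negative of the first. Its minimal polynomial is $z^n+1$. For even $n$, the matrix $W_n^{n/2}$ is skew-symmetric. Table 1 lists the resulting examples together with those from E1 and E3. The steps shown follow from Theorems 2 and 3.

Table 1: *Exceptional matrices and the step that breaks down for almost every $f$.*

| Matrix $B$ | Condition | Step | Type |
|---|---|---|---|
| skew-symmetric | E1 | $1$ | pivot |
| $W_n$, $n\equiv2 \pmod 4$ | E2 | $n/2$ | pivot |
| $cI\pm\rho W_n$, $n\equiv0 \pmod 4$ | E2 | $n/2+1$ | Lanczos |
| normal, with a spectrum from Theorem 4 lying on no circle with real centre | E3 | $d-1$ | Lanczos |

We add three comments on these examples.

1) The second row shows that the bound in Theorem 3(c) is attained. It also shows that smoothing and truncation need not prevent the failure. Take $A=W_n$ and $C=I$, with $n\equiv2\pmod4$ and $n\ge6$. Every residual tested by [6, Algorithm 2] up to step $n/2$ has the form $P(B)f$, where $P(0)=1$ and $\deg P\le n-2$. If $f$ is the first coordinate vector, then $\min_P\|P(B)f\|=\|f\|$, and this minimum is continuous near that vector. So, for any relative tolerance less than one, that algorithm breaks down on an open set of right-hand sides.

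2) The third row contains $I+\rho(I-W_n)$, the matrix of an implicit upwind step for the advection equation with an antiperiodic boundary condition. It has a positive definite symmetric part and can be arbitrarily close to $I$. The corresponding periodic matrix has a real eigenvalue and is not exceptional.

3) The example mentioned in the introduction is orthogonally similar to $2I+\sqrt2\,W_4$. By Theorem 2 and (3.3), every matrix with $d\ge3$ and $D_3^0\equiv0$ is normal, and its spectrum consists of the vertices of a square with sides parallel to the axes.

Condition E3 yields many more spectra than E2. The proof uses the residues of $1/m$ as local coordinates, a device familiar from the theory of polynomial vector fields [2].

**Theorem 4** *Let $N\ge2$. Consider the $N$-tuples of distinct points of the open upper half-plane for which $m=Q_1\cdots Q_N$ satisfies $\mathrm{Re}\,[m'(\lambda_j)^2]=0$ for all $j$. They form a nonempty real analytic manifold of dimension $N$. None of them lies on a vertical line. If $N\ge3$, then some of them lie on no circle with real centre.*

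**Proof** (a) On a vertical line, $m'(\lambda_j)^2$ is real and nonzero. On a circle with real centre, (3.1) reduces the condition to $\cos((2N-2)\theta_j)=0$. This equation has $2N-2\ge N$ solutions in $(0,\pi)$. Hence the set is nonempty, and its members on circles form finitely many families with the two parameters $c$ and $\rho$.

(b) For each root $\zeta$ of $m$, put $\tau_\zeta=1/m'(\zeta)$, so that

$$\frac1{m(z)}=\sum_\zeta\frac{\tau_\zeta}{z-\zeta}.$$

The residues sum to zero. Thus $(\lambda_j)\mapsto(\tau_{\lambda_j})$ maps an open subset of $\mathcal R^{2N}$ into the real hyperplane $\sum_j\mathrm{Re}\,\tau_{\lambda_j}=0$.

Consider a variation of the roots, denoted by a dot, for which all $\dot\tau_\zeta$ vanish. Differentiating the partial fraction expansion, we get

$$\frac{\dot m}{m^2}=G',\qquad G(z)=\sum_\zeta\frac{\tau_\zeta\dot\zeta}{z-\zeta}.$$

Since $\deg\dot m<2N$, we have $G'=O(z^{-2N-1})$ and $G=O(z^{-2N})$ at infinity. The polynomial $mG$ is therefore constant. It follows that all $\dot\zeta$ are equal, and they are real by conjugate symmetry. So the differential has a kernel of dimension at most one, and the map is a submersion into the hyperplane.

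The conditions $\mathrm{Re}\,\tau_{\lambda_j}=\pm\mathrm{Im}\,\tau_{\lambda_j}\ne0$ define a submanifold of codimension $N$ in this hyperplane. Its preimage is our set, which therefore has dimension $N$. If $N\ge3$, it is not covered by the families in (a). □

A null set of unfavourable right-hand sides need not be empty. For a large class of matrices we can say exactly when it is.

**Theorem 5** *Let A1 and A2 hold and let $B$ have two distinct real eigenvalues. If $B$ is symmetric and definite, then Algorithm 1 breaks down for no $f$. Otherwise it breaks down in step 1 or step 2 for some $f$.*

**Proof** (a) If $B$ is symmetric and definite, then $L_f$ is integration against a positive measure on $\nu(f)$ points of the same sign. Lemma 1(b) applies.

(b) Let $H$ and $K$ be the symmetric and skew-symmetric parts of $B$. If $H$ is not definite, then $f^TBf=0$ for some $f\ne0$, and step 1 breaks down. So let $H$ be definite and $K\ne0$.

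Step 1 is then completed for every $f\ne0$, and $r_2=(I-\alpha_1B)^2f$. This vector is nonzero unless $f$ belongs to the union $Z$ of the subspaces $\ker(B-aI)^2$, where $a$ runs over the real eigenvalues. It suffices to find a zero of

$$D_2^0(f)=\|f\|^2\big(\|Hf\|^2-\|Kf\|^2\big)-(f^THf)^2$$

outside $Z$.

This function is negative at any eigenvector of $H$ with $Kf\ne0$, and such an eigenvector exists. Let $x,y$ be real eigenvectors of $B$ for eigenvalues $a\ne b$, with signs chosen so that $x^Ty\ge0$. For $f=\xi x+\eta y$,

$$D_2^0(f)=(a-b)^2\,\xi\eta\,(f^Tx)(f^Ty),$$

which is positive for $\xi=\eta=1$.

If $n=2$, then $x^Ty\ne0$, and any nonzero $f$ orthogonal to $y$ is a zero outside $Z$. If $n\ge3$, then at most one of the subspaces forming $Z$ is a hyperplane. The dense set $\mathcal R^n\setminus Z$ is then either connected or has two components interchanged by $f\mapsto-f$. Since $D_2^0$ is even, it takes both signs on one component and hence vanishes there. □

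The hypothesis on the eigenvalues cannot be dropped. Let $B=cI+K$, with $c\ne0$ and $K$ skew-symmetric. In the basis $((z-c)/\mathrm i)^a$, the matrices (2.1) of order at most $\nu(f)$ become $G_0$ and $cG_0+\mathrm iG_1$. Here $G_0$ and $G_1$ are real symmetric and $G_0$ is positive definite. Both matrices are nonsingular, so no breakdown occurs. We have not classified the breakdown-free matrices with at most one real eigenvalue.

We draw the following conclusions.

1) The observation in [6] that breakdown is rare is correct, in the sense of measure, for every non-normal matrix. Among normal matrices, it fails exactly in the cases E1–E3.

2) In a run truncated after fewer than $d/2$ steps, only a skew-symmetric matrix can cause breakdown on a set of positive measure.

3) If $A$ and $C$ are symmetric positive definite, then $B$ is not exceptional. By Theorem 5, however, every right-hand side is safe if and only if $AC=CA$.

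4) Theorem 3 also holds for the BiCG method with the shadow vector $f$, whose residuals are $\varphi_j(B)f$ and whose denominators are the same.

5) The results concern exact zeros for a fixed matrix and do not estimate the size of near-breakdowns. In a Newton-like method, $B$ and $f$ both depend on the current point. Theorem 3 then describes each linear subproblem, but it does not by itself exclude breakdown for almost every starting point of the outer iteration.
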